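# Counting Answers to Conjunctive Queries under Keys and Degree Constraints: The Cost of Projection

Claude

*Autonomous unpublished manuscript*

**Abstract.** Existential variables make it hard to count the answers even to acyclic conjunctive queries. Keys and degree constraints sometimes remove this difficulty, and we determine when they do. We consider recursively enumerable classes of constant-free queries of any arity, with self-joins, and with functional dependencies and degree constraints on their relations. The parameter is the size of the query plus the degree of the database.

The criterion is a new measure, the *hybrid dimension*. If it is unbounded on a class, then counting is #W[1]-hard. If it is bounded, then counting is equivalent to a pair of problems without projection: deciding one query and counting all solutions of another.

For classes whose normal forms (cores of the chase) have bounded fractional hypertree width, we obtain a trichotomy, assuming FPT ≠ #W[1]. Counting is tractable with polynomial dependence on the degree for each query, or tractable only with superpolynomial dependence on the degree, or intractable. The dimension is defined as a supremum over databases. We give an exact formula for it when every constraint has a single attribute on its left side.

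## 1. Introduction

### 1.1. Counting under Degree Constraints

The problem #CQ asks for the number of answers to a conjunctive query on a database, both given as input. An answer assigns values to the free variables only, and it is counted once however many extensions it has. This makes the problem #P-hard already for acyclic queries [PS13].

Chen, Greco, Mengel and Scarcello [CGMS23] approach this difficulty in two ways. Their structural approach looks only at the query, and it comes with matching lower bounds for bounded arity. Their hybrid approach also uses keys and small degrees in the data. It counts in time polynomial in the database and exponential in a degree bound, but it has no matching lower bound. This leaves a basic question: *for which queries do keys and small degrees make projection harmless?*

We study two kinds of constraint $X\to Y$ on the attributes of a relation. A *key*, by which we mean any functional dependency, allows one $Y$-value per $X$-value. A *quasi-key* allows $b$ of them, where the degree $b$ is a parameter.

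**Example 1.1.** A production plan is a sequence of operations $x_1,\dots,x_n$ that takes a machine through states $y_1,\dots,y_n$. The feasible plans are the answers to the acyclic query
$$\exists y_1,\dots,y_n\quad R_1(x_1,y_1)\wedge\bigwedge_{i=2}^n R_i(y_{i-1},x_i,y_i).$$
Consider three sets of constraints:

- (a) the keys $x_1\to y_1$ and $y_{i-1}x_i\to y_i$;
- (b) the quasi-keys $x_i\to y_i$;
- (c) the quasi-keys $x_1\to y_1$ and $y_{i-1}x_i\to y_i$.

In each case a plan has at most $b^n$ extensions, whatever the size of the database. Yet the three cases fall into the three different classes of our trichotomy. ◁

### 1.2. Contributions

#### Profiles and Hybrid Dimension

Every query $Q$ has a *normal form* $\hat Q$, described in Section 2. It has no self-joins, and every variable that its keys determine from the free variables is itself free. We first define our measures for such queries.

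Let $F$ be the set of free variables, and let $S$ be its closure under all constraints. A database is *functional* if its quasi-keys hold as keys too. In a functional database $D$, all extensions of an answer $a$ agree on $S$. We write $a^D$ for their common restriction to $S$.

A database of small degree is a union of few functional ones. What matters is how much these can jointly remember about an answer at one place in the query.

**Definition 1.2.** Let $U\subseteq S$, and let $a$ be a common answer on functional databases $D_1,\dots,D_m$. Its *$U$-profile* is
$$\big(a^{D_1}|_U,\dots,a^{D_m}|_U\big).$$
The *dimension* $\dim(U)$ is the least $c\ge0$ with the following property. For all $m\ge1$ and $N\ge2$, and all functional $D_1,\dots,D_m$ with at most $N$ tuples per relation, the common answers have at most $N^c$ distinct $U$-profiles. □

The bound must not depend on $m$. For $U\subseteq F$, the dimension is just the worst-case size exponent of the projection of the answers onto $U$.

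Removing a set $W$ of variables splits the query into components. As in [CGMS23], the *frontier* of a component is its set of neighbours in $W$. The *frontier query* $Q_W$ is quantifier-free. It has the atoms of $Q$ restricted to $W$, and one further atom for each frontier. We define the *hybrid dimension* and the *frontier dimension* by
$$\operatorname{hdim}(Q)=\max_{g\text{ an atom of }Q_S}\dim(g),\qquad \operatorname{fdim}(Q)=\max_{g\text{ an atom of }Q_F}\dim(g).$$
For an arbitrary query, both measures refer to its normal form.

#### The Cost of Projection

Let $\mathbf C$ be a class of constant-free queries, each with its constraints. The problem $\#\mathrm{CQ}[\mathbf C]$ takes a query $Q\in\mathbf C$ and a database that satisfies its keys. The parameter is $\|Q\|+b$, where $b$ is the degree of the database.

We compare it with two problems that involve neither projection nor degrees. Both take $Q\in\mathbf C$ and a functional database, and both have parameter $\|Q\|$:

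- $\mathrm{Dec}[\mathbf C]$ asks whether $\hat Q$ has a solution.
- $\#\mathrm{Join}[\mathbf C]$ asks for the number of solutions of $\hat Q_S$.

Our main result makes no assumption on arity or width.

**Theorem 1.3.** *Let $\mathbf C$ be recursively enumerable.*

1. *If $\mathbf C$ has unbounded hybrid dimension, then $\#\mathrm{CQ}[\mathbf C]$ is #W[1]-hard.*
2. *Otherwise, $\#\mathrm{CQ}[\mathbf C]$ reduces to $\mathrm{Dec}[\mathbf C]$ and $\#\mathrm{Join}[\mathbf C]$ taken together, and each of these reduces to $\#\mathrm{CQ}[\mathbf C]$.*

The lower bound is the main technical step. Known reductions copy the vertices of a clique along connected sets of variables. Here we are given only some databases with many profiles, of unknown structure. We extract from them a finite gadget whose answers encode $k$ digits. In a power of this gadget, single atoms can test the edges of a $k$-clique. Consistency of the encoding is tested by $k$ further databases, each inspecting a $1/k$ fraction of the digit positions. This keeps the exponent of the reduction independent of $k$.

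#### A Trichotomy for Bounded Width

Hybrid decomposition methods apply to queries of bounded width. For these, the classification is complete, and it also determines when a superpolynomial dependence on the degree is needed.

**Theorem 1.4.** *Let $\mathbf C$ be recursively enumerable, and suppose that its normal forms have bounded fractional hypertree width.*

1. *If $\operatorname{fdim}$ is bounded on $\mathbf C$, then answers can be counted in time $f(\|Q\|)\cdot b^{f(\|Q\|)}\cdot\|D\|^{O(1)}$ for a computable $f$.*
2. *If $\operatorname{fdim}$ is unbounded but $\operatorname{hdim}$ is bounded, then $\#\mathrm{CQ}[\mathbf C]$ is fixed-parameter tractable. It has no algorithm as in (1) unless FPT = #W[1].*
3. *If $\operatorname{hdim}$ is unbounded, then $\#\mathrm{CQ}[\mathbf C]$ is #W[1]-hard.*

Section 6 makes the criteria explicit in two settings. For constraints with one variable on the left, the dimension equals a fractional cover number. For bounded generalized hypertree width, the frontier dimension is within a constant factor of the number of atoms needed to determine a frontier.

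The results have two limits. First, the degree of our hard instances grows with the query, so we do not classify the problem for one fixed degree bound. Second, for unbounded width, Theorem 1.3(2) eliminates projection but does not classify the two remaining problems.

### 1.3. Related Work

Without constraints and for bounded arity, decision was classified by Grohe [Gro07], and quantifier-free counting by Dalmau and Jonsson [DJ04]. Projection was treated in [DM15, CGMS23], and the hard cases were refined in [DRW19]. In that setting, bounded hybrid dimension means frontiers of bounded size (Proposition 6.1). Theorem 1.3, together with [Gro07, DJ04], then gives back the parameterized classification of [CGMS23].

For unbounded arity, Marx [Mar13] classified decision under the Exponential Time Hypothesis. Lanzinger [Lan26] obtained the same classification under FPT ≠ W[1], with a reduction that also writes vertices as strings of digits. Feier, Lutz and Przybyłko [FLP21] classify answer counting under guarded tuple-generating dependencies, which do not express keys. Bressan, Lanzinger and Roth [BLR23] use the outdegree as a parameter for counting patterns in digraphs, without projection. Our Proposition 6.1 is reminiscent of their fractional cover criterion.

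Lower bounds under functional dependencies have mainly concerned linear time for self-join-free queries. Carmeli and Kröll [CK20] study enumeration, where their results hold equally for keys and for bounded degrees. Deeds et al. [DMP+26] complete that dichotomy for combinatorial algorithms, using clique embeddings that respect the dependencies. For direct access, Capelli, Carmeli and Mengel [CCM26] obtain upper bounds from polymatroids and lower bounds from the colorings of [GLVV12], and the two need not match. Worst-case output sizes under keys are governed by entropy [GT17]. Our reduction starts directly from the databases that witness a large exponent, so it does not need a coloring.

### 1.4. Organization

Section 2 fixes notation. Section 3 develops the basic reductions, including the removal of self-joins. Section 4 gives the algorithms and Section 5 the lower bounds. Section 6 evaluates the dimension in special cases, and Section 7 lists open problems.

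## 2. Preliminaries

**Queries.** A query is an existentially quantified conjunction of atoms without constants, in which every variable occurs in an atom. We write $V$ for its variables and $F$ for its free variables. A *solution* assigns values to $V$ and satisfies all atoms. Its restriction to $F$ is an *answer*, and the solution is a *witness* of that answer. The set of answers on $D$ is $Q(D)$. The *size* $|D|$ is the largest number of tuples in a relation, and $\|\cdot\|$ denotes encoding length.

**Constraints.** The degree of a constraint $X\to Y$ on a relation is the largest number of $Y$-values occurring with one $X$-value. A database is *admissible* if all keys have degree at most 1. Its degree $b(D)$ is the maximum of 1 and the degrees of the quasi-keys. It is *functional* if it is admissible and $b(D)=1$. The constraints are regarded as part of the query.

Within each atom, a constraint on attributes gives a constraint on variables. A set $A\subseteq V$ is *closed* if $X\subseteq A$ implies $Y\subseteq A$ for each of these constraints. We write $\operatorname{cl}(A)$ for the least closed superset of $A$. *Key-closed* sets and $\operatorname{kcl}(A)$ are defined likewise, using keys only.

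**Normal Forms.** A query is *normal* if its atoms have distinct relation symbols and $F$ is key-closed. For a normal query, we let an atom $e$ also denote its set of variables, and we regard $D(e)$ as a set of assignments to them.

Given any query $Q$, perform three steps.

1. Chase the keys. While two atoms with the same symbol agree on the left side of a key but not on its right side, identify the differing variables. The merged variable is free if either was.
2. Pass to a minimal retract that fixes the free variables, that is, a colored core [CGMS23].
3. Replace $F$ by $\operatorname{kcl}(F)$.

Each step preserves the number of answers on admissible databases. The resulting query $P$ has these properties:

- **(N1)** Its atoms, read as facts, satisfy the keys.
- **(N2)** $F$ is key-closed.
- **(N3)** Every endomorphism that fixes $F$ pointwise is an automorphism.

The normal form $\hat Q$ is obtained from $P$ by giving each atom its own relation symbol, with the same constraints.

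**Components.** Two variables are adjacent if they share an atom. For $W\subseteq V$, a *$[W]$-component* is a connected component of $V\setminus W$. Its frontier $\operatorname{Fr}(C)$ consists of the variables of $W$ adjacent to it. An atom meets at most one component $C$, and it then lies within $C\cup\operatorname{Fr}(C)$.

If $W$ is closed, then so is $V\setminus C$. Indeed, if the right side of a constraint meets $C$, then its left side has a variable outside $W$, and that variable belongs to $C$.

**Products.** The product $D_1\otimes\dots\otimes D_\ell$ is formed relation by relation, with $\ell$-tuples as values. An assignment is a solution, or an answer, exactly when its $i$-th *position* is one in $D_i$ for every $i$. The size of a product is at most the product of the sizes. Products and sub-databases of functional databases are functional.

**Width and Complexity.** A query has fractional hypertree width at most $w$ if it has a tree decomposition in which every bag has a fractional cover by atoms of weight at most $w$. Integral covers define generalized hypertree width.

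Throughout, $f$ denotes a computable function that may change between occurrences. Reductions are fixed-parameter Turing reductions. We use two known results.

- The solutions of a query of fractional hypertree width at most $w$ can be counted in time $f(\|Q\|)\|D\|^{O(w)}$. One lists the assignments for each bag [GM14] and counts along the tree [PS13].
- Counting $k$-cliques is #W[1]-hard [FG04].

## 3. Structural Analysis

In Sections 3.1 and 3.2, $Q$ is normal and $S=\operatorname{cl}(F)$.

### 3.1. Frontier Queries

Recall that $Q_W$ has an atom on $e\cap W$ for each atom $e$ of $Q$, and an atom on $\operatorname{Fr}(C)$ for each $[W]$-component $C$. In $Q_S$, the atom $e\cap S$ inherits, as keys, all constraints of $e$ whose left side lies in $S$. Their right sides lie in $S$ as well. Frontier atoms have no constraints, and we impose none on $Q_F$.

For a database $D$ for $Q$, let $D_W$ assign to each atom $g$ of $Q_W$ the restrictions to $g$ of the solutions in $D$. If $D$ is functional, so is $D_S$.

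**Lemma 3.1.** *Let $W\in\{F,S\}$.*

1. *The solutions of $Q_W$ in $D_W$ are the restrictions to $W$ of the solutions of $Q$ in $D$.*
2. *$D_W$ can be computed in time polynomial in $\|Q\|$, $\|D\|$ and $|D_W|$, given an oracle that decides $Q$ on sub-databases of $D$.*
3. *The fractional hypertree width of $Q_W$ is at most that of $Q$.*

*Proof.* (1) A solution of $Q_W$ satisfies the atoms of $Q$ inside $W$. For each component $C$, its restriction to $\operatorname{Fr}(C)$ extends over $C$. These extensions can be combined, since no atom meets two components. The converse is immediate.

(2) Build each relation one variable at a time. Use the oracle to discard partial assignments that extend to no solution. At most $|D_W|$ assignments survive at each stage.

(3) Replace each bag $B$ by the union of $B\cap W$ and the frontiers of the components that meet $B$. The bags meeting a component $C$ form a subtree, and this subtree intersects the subtree of each variable of $\operatorname{Fr}(C)$. So we obtain a tree decomposition of $Q_W$.

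In the cover of $B$, move the weight of each atom that meets a component to the frontier atom of that component. The variables of $B\cap W$ stay covered. If $y\in B\cap C$, then the atoms containing $y$ give $\operatorname{Fr}(C)$ weight at least 1. ∎

**Lemma 3.2.** $\operatorname{hdim}(Q)\le\operatorname{fdim}(Q)$.

*Proof.* An atom $g$ of $Q_S$ either is an atom of $Q$ inside $F$, or lies in $C\cup\operatorname{Fr}(C)$ for an $[F]$-component $C$. In the first case it is also an atom of $Q_F$.

In the second case, every constraint that derives a variable of $C$ belongs to an atom meeting $C$. Induction along the derivation of $S$ gives $S\cap C\subseteq\operatorname{cl}(\operatorname{Fr}(C))$. So the $\operatorname{Fr}(C)$-profile determines the $g$-profile. ∎

**Example 3.3.** Return to Example 1.1. Under (a), all variables become free in the normal form, so $\operatorname{fdim}\le1$.

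Under (b), each atom is determined by at most two free variables, so $\operatorname{hdim}\le2$. Taking the $y_i$ constant and the $x_i$ binary gives $2^n$ answers at size 2. Hence $\operatorname{fdim}\ge n$.

Under (c), let the $x_i$ be binary. For $j\in[n]$, let $D_j$ enforce $y_i=0$ for $i<j$ and $y_i=x_j$ for $i\ge j$. These databases are functional and have size at most 4. The profile on $y_n$ is $(x_1,\dots,x_n)$, so $\operatorname{hdim}\ge n/2$. ◁

### 3.2. Unions and Intersections

The next two lemmas relate databases of small degree to the common answers of few functional databases.

**Lemma 3.4.** *Suppose that $Q$ has $s$ quasi-keys and that $D$ is admissible of degree $b$. Then $Q(D)$ is the union of the answer sets of $b^s$ functional sub-databases, each computable in polynomial time.*

*Proof.* For each quasi-key $X\to Y$ and each $X$-value, number its $Y$-values by distinct elements of $[b]$. Choose one number for each quasi-key, and keep the tuples that match the choices for their atom. Each choice gives a functional database, and each solution survives some choice. ∎

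**Lemma 3.5.** *Let $B_1,\dots,B_r$ be admissible. Then $|\bigcap_i Q(B_i)|$ is a signed sum of at most $2^{r|V|}$ numbers $|Q(D)|$. Each such $D$ is admissible, has degree at most $\sum_i b(B_i)$, and is computable, with its sign, in polynomial time.*

*Proof.* For each atom $e$, let $T_e$ be the intersection over $i$ of the projections of $B_i(e)$ onto $e\cap F$. Delete all tuples whose projection is not in $T_e$. This preserves the common answers. Now all the $B_i$ agree on the atoms inside $F$.

Choose a nonempty set $I_C\subseteq[r]$ for each $[F]$-component $C$, and define $D$ as follows. An atom $e$ inside $F$ gets $T_e$. An atom meeting $C$ gets the union of the $B_i(e)$ over $i\in I_C$, with the values of the variables in $C$ tagged by $i$.

If the left side of a key contains a tagged variable, then the key holds because it holds in each $B_i$. Otherwise both sides lie in $F$, since $F$ is key-closed, and the key holds in $T_e$. Thus $D$ is admissible. The bound on its degree is immediate.

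Let $\varphi_{C,i}(a)\in\{0,1\}$ indicate whether an assignment $a$ to $F$ extends over $C$ so as to satisfy the atoms meeting $C$ in $B_i$. By connectivity, a solution in $D$ uses one tag throughout each component. Hence
$$|Q(D)|=\sum_a\prod_C\max_{i\in I_C}\varphi_{C,i}(a),$$
where $a$ ranges over the assignments that satisfy the atoms inside $F$.

The number we want is $\sum_a\prod_C\prod_i\varphi_{C,i}(a)$. Expand each inner product by the Boolean identity
$$\prod_{i=1}^r t_i=\sum_{\emptyset\ne I\subseteq[r]}(-1)^{|I|+1}\max_{i\in I}t_i.\qquad∎$$

### 3.3. Removing Self-Joins

We adapt the interpolation argument of [DJ04, CGMS23]. That argument duplicates individual values, which can violate keys. We instead glue whole copies of a database along key-closed sets.

**Lemma 3.6.** *For every query $Q$, counting answers to $Q$ and counting answers to $\hat Q$ reduce to each other in time $f(\|Q\|)\|D\|^{O(1)}$. The oracle calls use admissible databases of degree at most $f(\|Q\|)\,b(D)$.*

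*Proof.* We may replace $Q$ by the query $P$ satisfying (N1)–(N3). To reduce $P$ to $\hat Q$, give each atom the assignments that satisfy it in the input database.

For the converse, let $D$ be admissible for $\hat Q$. Apply semijoins until any two relations have the same projection onto their shared variables. Build a database $D'$ for $P$ as follows. For each atom $e=R(v_1,\dots,v_s)$ and each $\tau\in D(e)$, insert the fact
$$R\big((v_1,\tau(v_1)),\dots,(v_s,\tau(v_s))\big).$$
Call $v$ the *color* of the value $(v,c)$.

Suppose that two facts agree on the left side of a key. Their atoms then have the same variables there, and by (N1) also on the right side. The semijoins ensure that both facts project to tuples of the same relation on these variables. So they agree on the right side. Thus $D'$ is admissible, and its degree is at most $b(D)$ times the number of atoms.

*Restricting colors.* Let $Z\subseteq F$ be key-closed, and let $t\ge1$. Take $t$ disjoint copies of $D'$, and identify the copies of each value whose color lies in $Z$. The result is admissible. Indeed, the left side of a key either identifies a copy, or has all its colors in $Z$, in which case so does the right side. The degree grows by a factor of at most $t$.

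Consider the answers whose unshared values use exactly a given set of $j$ copies. Their number $\alpha_j$ depends neither on that set nor on $t$. This is because the other copies fold homomorphically onto one of the chosen copies, or onto the first copy if $j=0$. The total number of answers is therefore
$$\sum_{j=0}^{|F|}\alpha_j\binom tj .$$
Interpolation at $t=1,\dots,|F|+1$ yields $\alpha_0$, the number of answers on $D'$ whose colors all lie in $Z$. Möbius inversion over the key-closed subsets of $F$ now yields the number $\nu$ of answers whose set of colors has key-closure exactly $F$.

*Identifying these answers.* Take a witness $h$ of such an answer. Its colors define an endomorphism $\sigma$ of $P$ with $\operatorname{kcl}(\sigma(F))=F$. Every endomorphism satisfies $\sigma(\operatorname{kcl}(A))\subseteq\operatorname{kcl}(\sigma(A))$. By induction, $\operatorname{kcl}(\sigma^i(F))=F$ for all $i\ge1$.

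Let $\rho$ be an idempotent power of $\sigma$. By (N1), its fixed points form a key-closed set. This set contains $\rho(F)$, and hence $F$. By (N3), $\rho$ is an automorphism. So $\sigma$ is an automorphism with $\sigma(F)=F$, and $h\circ\sigma^{-1}$ preserves colors. Color-preserving solutions in $D'$ are exactly the solutions of $\hat Q$ in $D$.

Let $I$ be the set of permutations of $F$ that extend to automorphisms of $P$. For $\sigma\in I$ and $a\in\hat Q(D)$, the map $x\mapsto(\sigma(x),a(\sigma(x)))$ is an answer counted by $\nu$. Distinct pairs $(\sigma,a)$ give distinct answers, and we have just shown that every such answer arises. Hence $|\hat Q(D)|=\nu/|I|$. ∎

From now on we work with normal queries.

## 4. Tractability of Counting

*Proof of Theorem 1.3(2).* Let $\operatorname{hdim}\le c$ on $\mathbf C$. By Lemma 3.4 and inclusion–exclusion, it suffices to count the common answers on functional databases $D_1,\dots,D_r$, where $r$ is bounded in terms of the parameter. Let $N\ge2$ bound their sizes.

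Taking $m=1$ in Definition 1.2 shows that each $(D_i)_S$ has size at most $N^c$. By Lemma 3.1(2), we can compute it with the oracle for $\mathrm{Dec}[\mathbf C]$.

Let $E_i$ be the database for $Q_S$ in which $E_i(g)$ consists of the $g$-profiles of the common answers on $D_1,\dots,D_i$. A profile is read here as an assignment of $i$-tuples to the variables of $g$. Each $E_i$ is functional and has size at most $N^c$. We compute these databases in turn, and show along the way that the solutions in $E_i$ are exactly the $S$-profiles of those common answers.

For $E_1=(D_1)_S$, this is Lemma 3.1(1). For $i>1$, let $E'_i(g)$ consist of the pairs in $E_{i-1}(g)\times(D_i)_S(g)$ that give the same values to the free variables in $g$. This database is functional and has size at most $N^{2c}$. A solution in it is a solution in $E_{i-1}$ together with one in $(D_i)_S$ that agrees on $F$. These are the required $S$-profiles.

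Deleting the tuples of $E'_i$ that occur in no solution leaves exactly $E_i$. This takes one call to $\#\mathrm{Join}[\mathbf C]$ per tuple. A final call on $E_r$ returns the number of common answers.

For the other direction, $\mathrm{Dec}[\mathbf C]$ reduces to counting by Lemma 3.6. For $\#\mathrm{Join}[\mathbf C]$, let $E$ be functional for $Q_S$. We define a database $D$ for $Q$. Atoms inside $S$ keep their relations. Suppose that $e$ meets the $[S]$-component $C$. For each $\tau\in E(\operatorname{Fr}(C))$ with $\tau|_{e\cap S}\in E(e\cap S)$, put into $D(e)$ the tuple that agrees with $\tau$ on $e\cap S$ and gives every variable of $e\cap C$ the value $\tau$.

A constraint whose left side meets $C$ holds because $\tau$ determines the tuple. Every other constraint is inherited from $E$. So $D$ is functional.

In a solution, all variables of $C$ carry the same value, and this value is the assignment to $\operatorname{Fr}(C)$. Hence the solutions in $D$ and in $E$ correspond bijectively. As $D$ is functional, distinct assignments to $S$ give distinct answers. Thus $|Q(D)|$ is the number of solutions in $E$. ∎

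*Proof of the upper bounds in Theorem 1.4.* By Lemma 3.1(3), the queries $Q$, $Q_F$ and $Q_S$ all have bounded fractional hypertree width. So $\mathrm{Dec}[\mathbf C]$ and $\#\mathrm{Join}[\mathbf C]$ are fixed-parameter tractable, and Theorem 1.3(2) gives the algorithm in case (2).

In case (1), let $\operatorname{fdim}\le c$ and $N=\max(2,|D|)$. Lemma 3.4 gives $|D_F|\le b^sN^c$. Compute $D_F$ by Lemma 3.1(2), and count the solutions of $Q_F$ in it. By Lemma 3.1(1), their number is $|Q(D)|$. ∎

## 5. The Frontier of Hybrid Tractability

### 5.1. Two Combinatorial Lemmas

The first lemma makes profiles identify their solutions. It applies the isolation idea of Valiant and Vazirani [VV86] one coordinate at a time.

**Lemma 5.1.** *Let $\Omega\subseteq A_1\times\dots\times A_R$ with all $|A_i|\le N$, and let $\varphi$ be a function taking $T$ values on $\Omega$. There are subsets $A_i'\subseteq A_i$ such that at least $T/(6(1+\log_2N))^R$ values are taken exactly once on $\Omega\cap\prod_iA'_i$.*

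*Proof.* We choose the subsets in order and maintain a set of *live* values, initially all $T$ of them. After step $i$, each live value is taken by some surviving tuple, and all surviving tuples with that value agree on the first $i$ coordinates.

At step $i$, let $n(v)$ be the number of distinct $i$-th coordinates among the surviving tuples with live value $v$. For some $j$, a fraction of at least $1/(1+\log_2N)$ of the live values satisfy $2^j\le n(v)<2^{j+1}$.

Keep each element of $A_i$ independently with probability $\pi=2^{-j-1}$. For each of these values $v$, exactly one of its $n(v)$ coordinates is kept with probability
$$n(v)\,\pi(1-\pi)^{n(v)-1}\ge\tfrac12(1-\pi)^{1/\pi-1}>\tfrac16 .$$
Fix a choice that succeeds for at least a sixth of them, and let only those stay live. After step $R$, each live value is taken exactly once. ∎

The second lemma finds coordinates that can be set independently. Their alphabet must be large compared with *every* coordinate, up to an absolute exponent. To achieve this, we pass to smaller scales until such coordinates appear.

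**Lemma 5.2.** *Fix $p,R\ge1$, and let $N$ be sufficiently large. Let $\Omega\subseteq A_1\times\dots\times A_R$ with all $|A_i|\le N$ and $|\Omega|\ge N^{2p+3}$. Then there are an integer $q\ge2$, a set $\Omega'\subseteq\Omega$, indices $i_1,\dots,i_p$, and maps $\psi_l:A_{i_l}\to[q]^2$ such that:*

1. *every coordinate takes at most $q^8$ values on $\Omega'$;*
2. *the map $\omega\mapsto(\psi_1(\omega_{i_1}),\dots,\psi_p(\omega_{i_p}))$ sends $\Omega'$ onto $([q]^2)^p$.*

*Proof.* Call a set *$M$-narrow* if every coordinate takes at most $M$ values on it. A *fiber* of a set is the subset obtained by fixing one coordinate.

For a given $M$, define richness recursively. Every nonempty set is *rich* for the empty sequence. A set is rich for $(i_1,\dots,i_l)$ if at least $M^{1/3}$ of its fibers at coordinate $i_1$ are rich for $(i_2,\dots,i_l)$. It is *$l$-rich* if it is rich for some sequence of length $l$.

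*Claim.* Suppose that $M\ge2$, $R^p\le M^{1/6}$ and $l\le p$. An $M$-narrow set that is not $l$-rich is a union of at most $\sum_{j<l}(RM)^j$ sets that are $M^{1/2}$-narrow.

We use induction on $l$. For $l=0$, the set is empty. For $l>0$, each coordinate has fewer than $R^{l-1}M^{1/3}\le M^{1/2}$ fibers that are $(l-1)$-rich. Otherwise, at least $M^{1/3}$ of them would be rich for the same sequence. So the elements all of whose $R$ fibers are $(l-1)$-rich form an $M^{1/2}$-narrow set. Every other element lies in one of at most $RM$ fibers that are not $(l-1)$-rich. Applying the induction hypothesis to these fibers proves the claim.

For $l=p$, the number of sets in the claim is at most $(RM)^p\le M^{p+1}$.

Put $M_s=N^{2^{-s}}$ and $\Omega_0=\Omega$. As long as the $M_s$-narrow set $\Omega_s$ is not $p$-rich with respect to $M_s$, let $\Omega_{s+1}$ be the largest set given by the claim. At every stage,
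$$M_s^R\ \ge\ |\Omega_s|\ \ge\ N^{2p+3}\prod_{t<s}M_t^{-(p+1)}\ \ge\ N .$$
Thus $M_s\ge N^{1/R}$, which keeps $M_s$ large enough for the claim and forces the process to stop. We obtain $M\ge N^{1/R}$ and an $M$-narrow set $\Omega'$ that is rich for some $(i_1,\dots,i_p)$.

Let $q=\lceil M^{1/8}\rceil$. Then (1) holds, and $q^2\le4M^{1/4}$. Choose the maps $\psi_l$ uniformly at random.

Consider values for the coordinates $i_1,\dots,i_{l-1}$ that leave a subset rich for $(i_l,\dots,i_p)$. At least $M^{1/3}$ values of coordinate $i_l$ continue this prefix richly. The probability that $\psi_l$ misses a given symbol on all of them is at most $\exp(-M^{1/12}/4)$. There are at most $pM^p$ prefixes and $q^2$ symbols. For large $M$, some choice of the maps therefore misses nothing. Following the prescribed symbols one level at a time proves (2). ∎

### 5.2. From Large Dimension to Cliques

**Lemma 5.3.** *Let $k\ge2$ and $p=\binom k2$. Suppose that $U\subseteq S$ has $\dim(U)>2p+4$. Then there are $q\ge2$, functional databases $D_1,\dots,D_m$ of size at most $q^8$, and distinct common answers $a_z$, for $z\in[q]^k$, with the following properties.*

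- **(G1)** *Each $a_z$ has exactly one witness $h_{z,j}$ in each $D_j$. No other common answer has the same $U$-profile as $a_z$.*
- **(G2)** *For all $1\le u<v\le k$, there are an index $j$, an atom $e$, and a map $\psi$ such that $\psi(h_{z,j}|_e)=(z_u,z_v)$ for all $z$.*

*Proof.* Some functional databases $D_1,\dots,D_m$ of size at most $N$, where $N\ge2$, have more than $N^{2p+4}$ profiles on $U$. Replacing each database by its $t$-th power raises both $N$ and the number of profiles to the power $t$. So we may take $N$ as large as we like while $m$ stays fixed.

A *joint solution* consists of one solution in each $D_j$, all agreeing on $F$. Regard it as a tuple with one coordinate in $D_j(e)$ for each pair $(j,e)$. The number $R$ of coordinates does not depend on $N$.

Apply Lemma 5.1 with $\varphi$ the $U$-profile, and restrict the relations accordingly. For large $N$, this leaves a set $\Omega$ of at least $N^{2p+3}$ joint solutions, each of which is the only joint solution with its profile.

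Apply Lemma 5.2 to $\Omega$, indexing the $p$ maps by the pairs $u<v$. For each $z\in[q]^k$, choose $\omega_z\in\Omega'$ on which the map of each pair $u<v$ takes the value $(z_u,z_v)$. Delete all tuples not used by any $\omega_z$. The databases now have size at most $q^8$.

Let $a_z$ be the answer of $\omega_z$. The $\omega_z$ are distinct, so their profiles are distinct. Since an answer determines its profile, the $a_z$ are distinct too. A second witness of $a_z$, or another common answer with its profile, would give a second joint solution with that profile. This proves (G1), and (G2) holds by the choice of $\omega_z$. ∎

We call these data a *gadget* for $U$. A gadget is finite, and its properties are decidable. Suppose that some query in a recursively enumerable class has a gadget of a required kind. Then exhaustive search finds one in time depending only on $k$.

**Encoding a Graph.** Fix a gadget, and let $G$ be a graph on $n\ge2$ vertices. Let $\ell$ be the least multiple of $k$ with $q^\ell\ge n$. Then $q^\ell\le q^kn$. Identify the vertices of $G$ with distinct strings in $[q]^\ell$.

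Call an assignment of $\ell$-tuples to $F$ *regular* if each of its positions is some $a_z$. If its positions are $a_{z^1},\dots,a_{z^\ell}$, then its $u$-th *string* is $z^1_u\cdots z^\ell_u$. Regular assignments thus correspond bijectively to $k$-tuples of strings.

For $u<v$, take $j$, $e$ and $\psi$ from (G2). Applied at every position, $\psi$ turns a tuple of $D_j^{\otimes\ell}(e)$ into a pair of strings. Let $B_{uv}$ be obtained from $D_j^{\otimes\ell}$ by keeping in this relation only the tuples whose two strings are adjacent vertices of $G$. It is functional and has size at most $q^{8\ell}$.

A regular assignment has a unique witness in $D_j^{\otimes\ell}$. It is therefore an answer on $B_{uv}$ exactly when its strings $u$ and $v$ are adjacent. This gives the following.

**Observation 5.4.** *The number of regular common answers on the databases $B_{uv}$ is $k!$ times the number of $k$-cliques of $G$.*

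It remains to exclude the assignments that are not regular.

### 5.3. The Main Hardness Results

*Proof of Theorems 1.3(1) and 1.4(3).* The dimension is monotone under inclusion. So for every $k$, some query in the class has a set $U$ with $\dim(U)>2\binom k2+4$ that is of one of two kinds:

- an atom inside $S$, in which case we put $C=\emptyset$;
- the frontier of an $[S]$-component $C$.

Find such a query and a gadget for $U$. We first build a functional database $D^*$ of size at most $q^k$ whose answers are exactly the $a_z$. Define
$$h_z^*(x)=\begin{cases}a_z(x)&\text{if }x\in F,\\ z&\text{if }x\in C,\\ (h_{z,1}(x),\dots,h_{z,m}(x))&\text{otherwise,}\end{cases}$$
and let $D^*(e)=\{h_z^*|_e: z\in[q]^k\}$.

Consider a constraint $X\to Y$. If $X$ meets $C$, then its values determine $z$, and hence the whole tuple. Otherwise $Y$ avoids $C$ too, because $V\setminus C$ is closed. The values on $X$ then determine each $h_{z,j}|_X$, hence each $h_{z,j}|_Y$, and hence the values on $Y$. So $D^*$ is functional.

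Every $a_z$ is an answer on $D^*$. Conversely, take any solution $h$ in $D^*$, and fix $j$. Keep the values of the free variables, replace a value $z$ of a variable $x\in C$ by $h_{z,j}(x)$, and take the $j$-th entry of every other value. The result is a solution in $D_j$. So $h|_F$ is a common answer on $D_1,\dots,D_m$, and $h|_U$ displays its $U$-profile.

If $U$ is an atom, then $h|_U=h^*_z|_U$ for some $z$. If $U=\operatorname{Fr}(C)$, then connectivity forces all variables of $C$ to carry the same $z$. The atoms meeting $C$ cover $U$, so again $h|_U=h_z^*|_U$. In both cases (G1) gives $h|_F=a_z$.

Now divide the $\ell$ positions into $k$ blocks of length $\ell/k$. For $t\in[k]$, let $B_t$ be the product that has $D^*$ at the positions of block $t$ and $D_1$ at all others. It is functional, and
$$|B_t|\le(q^k)^{\ell/k}\,(q^8)^\ell=q^{9\ell}\le q^{9k}n^9 .$$
The common answers on $B_1,\dots,B_k$ are exactly the regular assignments.

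By Observation 5.4, the number of common answers on all the $B_t$ and $B_{uv}$ determines the number of $k$-cliques. These are $k+\binom k2$ functional databases of size at most $f(k)n^9$. Lemmas 3.5 and 3.6 compute that number with oracle calls whose query and degree are bounded in terms of $k$. ∎

*Proof of the lower bound in Theorem 1.4(2).* An atom inside $F$ has dimension at most 1. Every other atom of $Q_F$ is contained in a frontier. Since $\operatorname{fdim}$ is unbounded, we can find a query and a gadget for $U=\operatorname{Fr}(C)$, where $C$ is an $[F]$-component.

As $U\subseteq F$, the $U$-profile of an answer is determined by its restriction to $U$. Let $\Phi$ be the set of restrictions to $U$ of answers on $D_1$ that differ from every $a_z|_U$. By (G1), a common answer on $D_1^{\otimes\ell},\dots,D_m^{\otimes\ell}$ is regular exactly when none of its positions restricts to an element of $\Phi$.

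We modify $D_1^{\otimes\ell}$ into a database $B^-$. For each $(i,\phi)\in[\ell]\times\Phi$ and each atom $e$ meeting $C$, take the tuples whose $i$-th position agrees with $\phi$ on $e\cap U$. Tag their values on $C$ by $(i,\phi)$. Let $B^-(e)$ be the union of these sets, and leave the other relations unchanged.

A solution uses one tag throughout $C$. So the answers on $B^-$ are the answers on $D_1^{\otimes\ell}$ that have a position restricting to an element of $\Phi$. In an atom meeting $C$, a key either has a tagged variable on its left side or lies entirely in $F$. Hence $B^-$ is admissible. Its degree is at most $\max(1,\ell|\Phi|)\le f(k)\log_2 n$.

Count the common answers on all the $D_j^{\otimes\ell}$ and $B_{uv}$. Then subtract the number of those that are also answers on $B^-$. By Observation 5.4, the difference is $k!$ times the number of $k$-cliques.

Lemmas 3.5 and 3.6 obtain both numbers from databases of size $f(k)n^{O(1)}$ and degree at most $f(k)\log_2 n$. An algorithm as in Theorem 1.4(1) would therefore count $k$-cliques in time $f(k)(\log n)^{f(k)}n^{O(1)}$. This is a fixed-parameter bound. ∎

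## 6. Evaluating the Dimension

We first consider constraints with a single variable on the left. They include outdegree bounds on binary relations, and the result also covers queries without constraints.

**Proposition 6.1.** *Let $Q$ be normal, and suppose that every constraint has exactly one variable on its left side. For each atom $e$, put $A_e=\operatorname{cl}(\operatorname{cl}(e)\cap F)$. For every $U\subseteq S$, the dimension $\dim(U)$ equals the minimum weight $\rho^*$ of a fractional cover of $U$ by the sets $A_e$.*

*Proof.* Here closure distributes over unions. In particular, the sets $A_e$ cover $S$.

The $A_e$-profile of an answer is determined by its values on $\operatorname{cl}(e)\cap F$. These are determined by one tuple of $D_1(e)$, so there are at most $N$ such profiles. A relation whose projections onto the covering sets have at most $N$ tuples has at most $N^{\rho^*}$ tuples [GM14]. Thus $\dim(U)\le\rho^*$.

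Conversely, linear programming duality gives rational weights $\mu(u)\ge0$ on $U$, with total $\rho^*$ and with weight at most 1 in each $A_e$. Choose $t\ge1$ so that all $t\mu(u)$ are integers, and let each $u$ own $t\mu(u)$ bits.

For each bit $\beta$, define a database $D_\beta$. A variable $x$ stores all bits owned by variables in $\operatorname{cl}(\operatorname{cl}(x)\cap F)$. It also stores $\beta$ if the owner of $\beta$ lies in $\operatorname{cl}(x)$. The relations contain the tuples arising from all valuations of the bits.

For a constraint $x\to y$, every bit stored by $y$ is stored by $x$, so $D_\beta$ is functional. An atom stores at most $t+1$ bits. The bits stored by a free variable do not depend on $\beta$, so every valuation gives a common answer. The $U$-profile of that answer reveals every bit. Hence $\dim(U)\ge t\rho^*/(t+1)$, and we let $t$ grow. ∎

For arbitrary constraints, bounded generalized hypertree width makes the frontier dimension combinatorial. The lower bound uses a coloring in the sense of [GLVV12].

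**Proposition 6.2.** *Let $Q$ be normal with generalized hypertree width at most $w$. For $U\subseteq F$, let $\gamma(U)$ be the least number of atoms whose union has $U$ in its closure. Then $\gamma(U)/w\le\dim(U)\le\gamma(U)$.*

*Proof.* The values on $U$ are determined by $\gamma(U)$ tuples, which gives the upper bound.

Call a set of variables a *variation* if it is connected, meets $U$, and has a closed complement. In a decomposition of width $w$, the bags meeting a variation form a subtree. For any family of subtrees of a tree, the maximum number $\nu$ of disjoint members equals the minimum number of nodes that meet all members.

Take $\nu$ such nodes, and let $A$ be the closure of the at most $w\nu$ atoms covering their bags. If some $u\in U$ were outside $A$, its $[A]$-component would be a variation avoiding these bags. So $\gamma(U)\le w\nu$.

Now take $\nu$ variations with disjoint subtrees. No atom meets two of them. Let each variation carry its own bit on all its variables, and make the other variables constant. This gives a functional database of size at most 2 whose answers have $2^\nu$ restrictions to $U$. So $\dim(U)\ge\nu$. ∎

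If there are no quasi-keys, then $S=F$ and the two dimensions coincide. This gives a purely combinatorial dichotomy.

**Corollary 6.3.** *Let $\mathbf C$ be a recursively enumerable class with keys only, whose normal forms have bounded generalized hypertree width. If $\gamma$ is bounded on the frontiers of the $[F]$-components of the normal forms, then $\#\mathrm{CQ}[\mathbf C]$ is fixed-parameter tractable. Otherwise it is #W[1]-hard.*

With compound quasi-keys, it is no longer enough to ask how many free variables are needed to determine an atom.

**Example 6.4.** Take a complete $n$-ary tree of depth $d\ge1$, where $n=d+1$. Its nodes are variables, and its leaves are free. We define two acyclic queries by their atoms at each inner node $s$ with children $u_1,\dots,u_n$. All relation symbols are distinct.

- $Q_d$ has an atom on $(p_{i-1},u_i,p_i,s)$ for each $2\le i\le n$. Here $p_1=u_1$, and the other $p_i$ are fresh existential variables. The quasi-keys are $p_{i-1}\to p_i$, $u_i\to p_i$ and $p_{i-1}u_i\to s$.
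- $Q'_d$ has one atom on $(u_1,\dots,u_n,s)$, with quasi-keys $u_iu_j\to s$ for all $i<j$.

In both queries, an inner node lies in the closure of a set of leaves exactly when two of its children do. Determining the root therefore takes $2^d$ free variables. Nevertheless, the first class is tractable and the second is hard.

For $Q_d$, fix functional databases of size at most $N$ and an atom $e$. Choose one common answer for each $e$-profile, and sample uniformly from these. Let $H$ denote the entropy of profiles, to base $N$. Submodularity and the constraints give
$$H(s)\le H(p_{i-1},u_i)\le H(p_{i-1})+H(u_i)-H(p_i).$$
Summing over $i$ yields $(n-1)H(s)\le\sum_{i=1}^nH(u_i)$. Leaves have entropy at most 1, so every node has entropy at most $(1+1/d)^d<3$. Each atom is determined by two nodes, and hence $\operatorname{hdim}(Q_d)\le6$.

For $Q'_d$, take a prime $q>n$. For each $\beta\in\{0,1\}^d$ and each multilinear polynomial $\lambda$ in $d$ variables over $\mathbb F_q$, give the node with address $(i_1,\dots,i_t)$ the value
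$$\lambda(i_1,\dots,i_t,\beta_{t+1},\dots,\beta_d).$$
Let $D_\beta$ contain the tuples that arise as $\lambda$ varies. The entries of one tuple are values of a single affine function of one variable. So $D_\beta$ is functional and has size at most $q^2$. The leaves do not depend on $\beta$, and the profile of the root determines $\lambda$. There are $q^{2^d}$ such polynomials, so $\operatorname{hdim}(Q'_d)\ge2^{d-1}$. ◁

## 7. Conclusion

When the degree is a parameter, the hybrid dimension determines the cost of projection under keys and degree constraints. If it is unbounded, counting is #W[1]-hard. If it is bounded, projection can be eliminated. For normal forms of bounded fractional hypertree width, this gives a complete classification, assuming FPT ≠ #W[1].

Three questions remain open.

1. Where is the frontier for one fixed degree bound? Our algorithms apply there, but our lower bounds need growing degrees.
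2. Is there a computable measure that is bounded on exactly the same classes as the hybrid dimension, at least for bounded arity and treewidth?
3. How are $\mathrm{Dec}$ and $\#\mathrm{Join}$ classified under arbitrary keys? By Theorem 1.3, an answer would settle fixed-parameter tractability of answer counting for all recursively enumerable classes.
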